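# Coordinating Pricing and Inventory Replenishment without a Demand Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm prices and replenishes a non-perishable product over $T$ periods, and shortages are backlogged. Demand is an unknown function of the price and an unobserved error. For i.i.d. errors that enter in a known way, Chen, Chao and Ahn obtained average regret $O(T^{-1/2})$ by estimating the error distribution. We show that this distribution need not be estimated, and need not exist. Under regularity and concavity conditions, an algorithm that updates three numbers has regret $O(T^{-1/2})$ on *every* sequence of errors, measured against the best constant price and base-stock level in hindsight. The algorithm is not told whether the error is additive, multiplicative or neither. The rate is optimal. What the i.i.d. assumption buys is price stability: without it, the best regret achievable with $M$ price changes is $M^{-1/2}$, up to a factor $(\log T)^{3/2}$.

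**Keywords:** dynamic pricing, inventory control, nonparametric learning, adversarial demand, limited price changes.

## 1 Introduction

A retailer that chooses both price and stock must learn how demand responds to price and how much it fluctuates. Chen, Chao and Ahn (2019), henceforth CCA, showed how to learn both in the backlogging model of Federgruen and Heching (1999). Their algorithm holds two nearby prices for long blocks of time. It subtracts block averages from the observations to obtain "centered samples" of the i.i.d. error, and then optimizes against the empirical distribution of these samples. CCA single out the estimation of this distribution as a main difference between their problem and the pure pricing problem of Besbes and Zeevi (2015).

We ask whether the distribution is needed at all. Errors in practice contain seasons, trends and market shifts. In their presence a centered sample estimates no fixed distribution, and a comparison of two blocks confuses the effect of price with the passage of time. We therefore let demand be $\lambda(p_t,\epsilon_t)$, where the function $\lambda$ is unknown and the sequence $\epsilon_1,\epsilon_2,\dots$ is arbitrary.

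**Positioning of this paper.** Later work on the joint problem has treated lost sales and censoring (Chen, Chao and Shi 2021, Chen, Wang and Zhou 2024) and covariates (Han et al. 2026), with independent and stationary errors. Keskin, Li and Song (2022) allow a parametric demand model to change from time to time. Zhang, Wang and Luo (2026) allow adversarial supply but keep demand stationary. More general demand sequences have been studied for inventory without pricing (Hihat et al. 2023, Pineci and Xu 2026) and for pricing without inventory (Yang et al. 2026).

General bandit methods do not answer our question. Regret $T^{-1/2}$ is attainable up to logarithms for concave rewards (Hazan and Levy 2014, Bubeck, Lee and Eldan 2017), provided every action is available in every period. Here carry-over restricts the actions. Moreover, even for multiplicative demand, profit is in general concave only after an unknown change of variable. For such hidden concavity with bandit feedback, Barakat et al. (2026) obtain $O(T^{-1/4})$.

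**Challenges and contributions.** There are three obstacles.

(1) Prices must be randomized, by about $T^{-1/4}$. With no density to smooth the holding and backlog cost, this causes a loss of the same order, unless the stock moves with the price at the correct unknown rate.

(2) The best price depends on the inventory cost, and there is no fixed quantile to which the inventory decision can converge.

(3) Demand levels do not identify $\lambda$, because any change in $\lambda$ can be offset by the errors.

Our contributions are as follows.

(i) We give an algorithm with regret $O(T^{-1/2})$, with no logarithmic factor, on every error sequence (Theorem 1). To our knowledge this is the first such guarantee for nonparametric joint pricing and inventory control.

(ii) For i.i.d. errors, the same algorithm attains this rate under a weaker shape condition (Theorem 2). This addresses the case of an unknown function $\lambda(p,\epsilon)$, which CCA left open.

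(iii) We show that the rate is optimal, that every deterministic policy fails, and that nearly $T$ price changes are necessary to attain the rate (Theorems 3 and 4). With i.i.d. errors, CCA need only $O(\log T)$ changes.

**Approaches that we build on.** The inventory updates are online gradient steps (Zinkevich 2003, Huh and Rusmevichientong 2009). The price update uses one-point gradient estimates (Flaxman, Kalai and McMahan 2005) and the step sizes of Hazan, Agarwal and Kale (2007). We analyze it through a change of variable, in the spirit of Ghai, Lu and Hazan (2022). Proposition 3 extends a telescoping argument found in Gibbs and Candès (2021) and, for gradient fields, in Ahunbay (2024). The lower bound on price changes uses the multiscale walk of Dekel et al. (2014); see Altschuler and Talwar (2018) for switching budgets in finite-armed bandits. The new elements are a learned response of the stock to the price experiment (Proposition 2) and a duality inequality that replaces the estimated distribution (Proposition 4).

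**Organization of this paper.** Section 2 gives the model and the algorithm, Section 3 the results, and Section 4 their proofs. Section 5 concludes. The lemmas and propositions are proved in the Appendix.

## 2 Problem Formulation and Learning Algorithm

In period $t$ the firm holds inventory $x_t$, with $x_1=0$. It posts a price $p_t\in\mathcal P=[p^l,p^h]$ and orders up to $y_t\ge x_t$. It then observes demand $D_t=\lambda(p_t,\epsilon_t)>0$, and $x_{t+1}=y_t-D_t$. The errors lie in a compact set $\mathcal E\subset\mathbb R$. Policies may randomize, independently of the errors.

Let $h,b>0$ be the unit holding and backlog costs, and let $\tau=b/(b+h)$. The profit in a period is

$$g(p,y,\epsilon)=p\lambda(p,\epsilon)-h\big(y-\lambda(p,\epsilon)\big)^+-b\big(\lambda(p,\epsilon)-y\big)^+ .$$

Write $r_s(p,\epsilon)=(p+s)\lambda(p,\epsilon)$. Then

$$g(p,y,\epsilon)=\min_{s\in[-b,h]}\{r_s(p,\epsilon)-sy\}. \tag{1}$$

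The minimum is attained at $s=h$ if $y\ge\lambda(p,\epsilon)$ and at $s=-b$ if $y\le\lambda(p,\epsilon)$. For a distribution $F$ on $\mathcal E$, let $Q_F(p)=\max_y\mathbb E_F[g(p,y,\epsilon)]$. Primes on $\lambda$, $r_s$ and $Q_F$ denote derivatives in $p$.

**Clairvoyant's problem and performance metrics.** Fix a compact interval $\mathcal P^*\subset(p^l,p^h)$, which the firm need not know. It plays the role of CCA's assumption that the price bounds do not bind. The clairvoyant knows $\lambda$ and the entire error sequence, and chooses one price in $\mathcal P^*$ and one base-stock level. The regret of a policy $\pi$ on a given sequence is

$$R(\pi,T)=\frac1T\Big\{\max_{p\in\mathcal P^*,\,y}\sum_{t=1}^Tg(p,y,\epsilon_t)-\mathbb E\sum_{t=1}^Tg(p_t,y_t,\epsilon_t)\Big\}.$$

A bound that holds for all sequences also holds, by conditioning, for every exogenous error process. For i.i.d. errors with distribution $F$ we also use CCA's regret,

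$$R_F(\pi,T)=\max_{p\in\mathcal P}Q_F(p)-\frac1T\,\mathbb E\sum_{t=1}^Tg(p_t,y_t,\epsilon_t).$$

**Learning algorithm.** The inputs are $\gamma>0$, $\bar k>0$ and $0<\rho<(p^h-p^l)/2$. Time is divided into consecutive stages $S_1,S_2,\dots$, where $S_i$ has $i$ periods. Let

$$\delta_i=\rho\, i^{-1/2},\qquad \mathcal P_i=[p^l+\delta_i,\;p^h-\delta_i],\qquad f(x)=\tfrac{15}{16}(1-x^2)^2\ \text{ on }[-1,1].$$

We write $\Pi_A$ for the projection onto an interval $A$.

**Randomized Coordination Algorithm (RCA)**

*Initialization.* Choose $\hat p_1\in\mathcal P_1$ and set $\hat y_1=k_1=0$. In stage $i=1,2,\dots$, perform Steps 1 and 2 for each $t\in S_i$, and then perform Step 3.

*Step 1. Setting the price and the inventory level.* Draw $\xi_t$ independently from the density $f$, and set

$$p_t=\hat p_i+\delta_i\xi_t,\qquad z_t=\hat y_t+k_t\delta_i\xi_t,\qquad y_t=\max\{z_t,x_t\}.$$

*Step 2. Updating the inventory rule.* Let $s_t=h$ if $z_t\ge D_t$, and $s_t=-b$ otherwise. Set

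$$\hat y_{t+1}=\hat y_t-\frac{s_t}{i},\qquad k_{t+1}=\Pi_{[-\bar k,\bar k]}\Big(k_t-\frac{s_t\xi_t}{\sqrt i}\Big),$$

$$H_t=\frac{4\xi_t}{\delta_i(1-\xi_t^2)}\big[(p_t+s_t)D_t-s_tz_t\big]+s_tk_t .$$

*Step 3. Updating the price.* With $\bar H_i=\sum_{t\in S_i}H_t$, set

$$\hat p_{i+1}=\Pi_{\mathcal P_{i+1}}\big(\hat p_i+\gamma\, i^{-2}\bar H_i\big).$$

**Algorithm overview.** RCA uses a linear model, but the line describes the inventory target $z_t$ as a function of the price. Its height $\hat y_t$ and slope $k_t$ are learned from stockout indicators alone. The first term of $H_t$ estimates the derivative of profit along this line. The second term removes the part of that derivative that is due to the moving stock.

The slope is essential. Suppose $k_t$ were fixed at zero and the error were constant. Demand would then move by order $\delta_i$ around a stock level chosen independently of $\xi_t$, at an average cost of order $T^{-1/4}$.

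## 3 Main Results

**Assumption 1.**

(i) The function $\lambda$ is continuous, with values in $[d^l,d^h]$, where $d^l>0$.

(ii) There is a Lipschitz function $\kappa$ on $\mathcal P\times\mathbb R$ such that $\lambda'(p,\epsilon)=\kappa(p,\lambda(p,\epsilon))$.

Part (ii) says that price sensitivity is determined by the price and the level of demand. By Lipschitz extension, it holds whenever $\lambda'$ is uniformly Lipschitz in $p$ and $|\lambda'(p,\epsilon)-\lambda'(p,\tilde\epsilon)|\le K|\lambda(p,\epsilon)-\lambda(p,\tilde\epsilon)|$. In particular, it holds for every twice continuously differentiable $\lambda$ with $\partial\lambda/\partial\epsilon>0$ on a rectangle.

By Gronwall's inequality, the sign of $\lambda(p,\epsilon)-\lambda(p,\tilde\epsilon)$ does not depend on $p$, and for some constant $K$,

$$|\lambda(q,\epsilon)-\lambda(q,\tilde\epsilon)|\le K|\lambda(p,\epsilon)-\lambda(p,\tilde\epsilon)|\qquad\text{for all }p,q\in\mathcal P. \tag{2}$$

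We write $\epsilon\preceq\tilde\epsilon$ if $\lambda(\cdot,\epsilon)\le\lambda(\cdot,\tilde\epsilon)$, and $\epsilon\prec\tilde\epsilon$ if the inequality is strict.

**Lemma 1.** *Under Assumption 1, for every $F$ there are $\epsilon^*\in\mathcal E$ and $s^*:\mathcal E\to[-b,h]$ such that $\mathbb E_F[s^*]=0$, $s^*(\epsilon)=h$ for $\epsilon\prec\epsilon^*$, $s^*(\epsilon)=-b$ for $\epsilon\succ\epsilon^*$, and*

$$Q_F(p)=\mathbb E_F\big[r_{s^*(\epsilon)}(p,\epsilon)\big]\qquad\text{for all }p\in\mathcal P.$$

*In particular, $Q_F$ has a Lipschitz derivative.*

We use one of two shape conditions. The first is for arbitrary sequences, and the second is for i.i.d. errors with distribution $F$.

**Assumption 2.** There are $\mu>0$ and a function $u$ on $\mathcal P$, with a Lipschitz and nowhere vanishing derivative, such that $Q_F\circ u^{-1}$ is $\mu$-strongly concave for every $F$. The firm does not know $u$.

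**Assumption 2′.** There are $\mu>0$ and $p^*\in(p^l,p^h)$ such that $(p^*-p)Q_F'(p)\ge\mu(p-p^*)^2$ on $\mathcal P$.

Assumption 2 only excludes spurious or degenerate stationary prices, in the following sense.

**Proposition 1.** *Suppose that Assumption 1 holds and $\lambda''$ is continuous on $\mathcal P\times\mathcal E$. Then Assumption 2 holds if and only if every convex combination $Q$ of the functions $Q_F$ satisfies $Q''(p)<0$ wherever $Q'(p)=0$.*

**Example 1.** Let $\tilde\lambda$ be positive with a bounded second derivative and $\tilde\lambda'<0$. Let $P=\tilde\lambda^{-1}$, and note that $(dP(d))''=(2-\tilde\lambda\tilde\lambda''/\tilde\lambda'^2)/\tilde\lambda'$. If demand is positive, Assumptions 1 and 2 hold in each of the following cases, by Lemma 1.

i) *Multiplicative:* $\lambda=\tilde\lambda(p)\epsilon$ with $\sup\tilde\lambda\tilde\lambda''/\tilde\lambda'^2<2$. Take $u=\tilde\lambda$. This covers CCA's exponential, logit and iso-elastic examples.

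ii) *Additive:* $\lambda=\tilde\lambda(p)+\epsilon$ with $p\tilde\lambda(p)$ strongly concave. Take $u(p)=p$.

iii) *Mixed:* $\lambda=\alpha_1(\epsilon)\tilde\lambda(p)+\alpha_2(\epsilon)$, where $\tilde\lambda$ is concave and $\alpha_1>0$, $\alpha_2\ge0$ are continuous and nondecreasing. Take $u=\tilde\lambda$.

In the theorems below, RCA is run with $\bar k\ge\sup|\lambda'|$ and $\gamma\ge\gamma_0$. The threshold $\gamma_0$ depends only on the model constants and is given in Section 4.1. Constants denoted by $K$ may depend on $h$, $b$, $\mathcal P$, $\mathcal P^*$, the constants in the assumptions and the inputs. They never depend on $T$ or on the error sequence.

**Theorem 1 (Arbitrary Errors).** *Under Assumptions 1 and 2, for every sequence in $\mathcal E$ and every $T$,*

$$R(\mathrm{RCA},T)\le KT^{-1/2}.$$

**Theorem 2 (I.I.D. Errors of Unknown Structure).** *Let the errors be i.i.d. with distribution $F$. Under Assumptions 1 and 2′,*

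$$R_F(\mathrm{RCA},T)\le KT^{-1/2}\qquad\text{and}\qquad\mathbb E[(p_t-p^*)^2]\le Kt^{-1/2}.$$

For multiplicative errors, and for additive errors of mean zero, Assumption 2′ follows from $\sup\tilde\lambda\tilde\lambda''/\tilde\lambda'^2<2$ and an interior optimal price. Theorem 2 therefore gives CCA's rate, for positive demand, in both of their models. It does not need their lower bound on this ratio, their density condition, or their Lipschitz condition on sample optimizers.

**Remark 1.** If $\gamma_0$ is unknown, use any nondecreasing sequence $\gamma_i\to\infty$ in Step 3. The proof then starts from a stage with $\gamma_i\ge\gamma_0$, and the regret bounds gain only the factor $\gamma_{\lceil\sqrt{2T}\rceil}$.

**Theorem 3 (Lower Bounds).** *For any $h,b>0$ there are sets $\mathcal P,\mathcal P^*,\mathcal E$, a constant $c_0>0$, and a family of multiplicative demand functions satisfying Assumptions 1 and 2 with common constants, with the following property. For every $T\ge2$ and every policy $\pi$, the worst case of $R(\pi,T)$ over this family and all error sequences is at least*

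(i) *$c_0T^{-1/2}$;*

(ii) *$c_0M^{-1/2}(\log T)^{-3/2}$, if $\pi$ changes the price at most $M\ge1$ times;*

(iii) *$c_0$, if $\pi$ is deterministic.*

*The bound in (i) also holds for $R_F$, for a fixed $F$ under which Assumption 2′ holds.*

**Theorem 4 (Limited Price Changes).** *Under Assumptions 1 and 2, for every $1\le M\le T$ there is a policy that changes the price at most $M$ times and has regret at most $KM^{-1/2}$ on every sequence.*

Part (i) of Theorem 3 is the familiar rate of Keskin and Zeevi (2014). Part (ii) shows that regret $O(T^{-1/2})$ requires $\Omega(T/\log^3T)$ price changes. Part (iii) applies to CCA's algorithm, and it parallels an observation of Krishnamurthy, Wu and Syrgkanis (2018) on confounded bandits.

## 4 Proofs of the Main Results

### 4.1 Proofs of Theorems 1 and 2

For Theorem 1, fix any $p^*\in\mathcal P^*$ and $y^*\in[d^l,d^h]$. The clairvoyant's choice is such a pair. For Theorem 2, take $p^*$ from Assumption 2′ and $y^*=\lambda(p^*,\epsilon^*)$. After truncation we may assume $|\kappa|\le\bar k$. Let $\mathbb E_t$ denote expectation conditional on all the errors and on $\xi_1,\dots,\xi_{t-1}$.

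**Dealing with carry-over.** The targets move slowly, so they are eventually always reached.

**Lemma 2.** *All of $\hat y_t,z_t,y_t$ lie in a fixed compact interval $\mathcal Y$ containing $0$. There is a constant $t_0$ such that $y_t=z_t$ for all $t\ge t_0$.*

Both regret bounds therefore follow from

$$\mathbb E\sum_{t=1}^T\big[g(p^*,y^*,\epsilon_t)-g(p_t,z_t,\epsilon_t)\big]\le K\sqrt T. \tag{3}$$

Choose a constant $i_0$ such that $p^*\in\mathcal P_i$ for all $i\ge i_0$. Let $n\le\sqrt{2T}$ be the last complete stage. We may assume $n\ge i_0$. The stages before $i_0$ and the incomplete stage contribute at most $Kn$ to (3). Write $\sum_{i,t}$ for the sum over $i_0\le i\le n$ and $t\in S_i$, and let $\mathcal R_n$ be the corresponding part of (3).

**Decomposing the regret.** By (1), the summand in (3) is at most

$$r_{s_t}(p^*,\epsilon_t)-r_{s_t}(p_t,\epsilon_t)+s_t(z_t-y^*).$$

The derivative $r_s'=r_0'+s\lambda'$ is Lipschitz in $p$. We expand around $\hat p_i$ and use $\mathbb E_t[\xi_t]=0$ and $i\delta_i^2=\rho^2$. This gives

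$$\mathcal R_n\le\mathbb E\sum_{i,t}\Big[\underbrace{r_{s_t}(p^*,\epsilon_t)-r_{s_t}(\hat p_i,\epsilon_t)}_{\text{price: Proposition 4}}+\underbrace{s_t(\hat y_t-y^*)}_{\text{stock: Proposition 3}}+\underbrace{\delta_is_t\xi_t\big(k_t-\lambda'(\hat p_i,\epsilon_t)\big)}_{\text{experiments: Proposition 2}}\Big]+Kn. \tag{4}$$

We will also use the elementary bound

$$\big|(z_t-D_t)-(\hat y_t-\lambda(\hat p_i,\epsilon_t))\big|\le2\bar k\delta_i. \tag{5}$$

**Lemma 3.** *For $t\in S_i$, $\big|\mathbb E_t[H_t-r'_{s_t}(\hat p_i,\epsilon_t)]\big|\le K\delta_i$. Moreover, $\mathbb E[\bar H_i^2]\le Ki^2$.*

The slope $\lambda'(\hat p_i,\epsilon_t)$ can jump in every period, so $k_t$ cannot track it. However, it matters only when demand is close to the stock level. In those periods it is close to $\kappa(\hat p_i,\hat y_t)$, which moves slowly.

**Proposition 2.** $\mathbb E\sum_{i,t}\delta_is_t\xi_t\big(k_t-\lambda'(\hat p_i,\epsilon_t)\big)\le Kn$.

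At a newsvendor solution the marginal cost $s_t$ has mean zero. The next result provides a substitute that needs no distribution.

**Proposition 3.** *For every Lipschitz function $\psi$ on $\mathcal P\times\mathcal Y$,*

$$\mathbb E\sum_{i,t}s_t\psi(\hat p_i,\hat y_t)\le Kn,$$

*where $K$ depends on $\psi$ only through its supremum norm and Lipschitz constant.*

The functions $r_s$ need not be concave. The key step is that their failure to be concave can be bounded by a term of exactly the form in Proposition 3. Let

$$w_h=(\lambda(p,\epsilon)-y)^+,\qquad w_{-b}=(y-\lambda(p,\epsilon))^+.$$

**Proposition 4.** *There are $\mu_0>0$, a Lipschitz function $V$ with $V(p^*)=0$ and $(p^*-p)V(p)\ge0$, a Lipschitz function $\psi$, and a bounded function $N$, such that*

$$r_s(p^*,\epsilon)-r_s(p,\epsilon)\le V(p)r_s'(p,\epsilon)-\mu_0(p-p^*)^2+s\psi(p,y)+K|p-p^*|\,w_s+N(p,y,\epsilon)$$

*for all $s\in\{h,-b\}$ and $(p,y,\epsilon)\in\mathcal P\times\mathcal Y\times\mathcal E$. Under Assumption 2, $N=0$ and all constants are uniform in $p^*$. Under Assumption 2′, $\mathbb E_F[N(p,y,\epsilon)]\le0$ for all $(p,y)$.*

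**Combining the bounds.** Let $\Delta_i=\hat p_i-p^*$. Apply Proposition 4 at $(\hat p_i,\hat y_t,\epsilon_t)$ with $s=s_t$. By (5), $w_{s_t}\le2\bar k\delta_i$. The term $N$ has nonpositive expectation, since in the i.i.d. case $\epsilon_t$ is independent of $(\hat p_i,\hat y_t)$.

By Lemma 3, replacing $r'_{s_t}$ with $H_t$ costs at most $K|\Delta_i|\delta_i$ in conditional expectation. The two terms of order $|\Delta_i|\delta_i$ are together at most $\frac{\mu_0}2\Delta_i^2+K\delta_i^2$. Now apply Proposition 2, and apply Proposition 3 to the function $\psi(p,y)+y-y^*$. Then (4) becomes

$$\mathcal R_n\le\sum_{i=i_0}^n\mathbb E\Big[V(\hat p_i)\bar H_i-\frac{\mu_0}2\,i\,\Delta_i^2\Big]+Kn. \tag{6}$$

Extend $V$ to $\mathbb R$ by its endpoint values. Let $L$ be the bound on its Lipschitz constant from Proposition 4, and put

$$\gamma_0=\frac{2L}{\mu_0},\qquad\Phi(p)=\int_p^{p^*}V(q)\,dq,\qquad\Phi_i=\mathbb E[\Phi(\hat p_i)].$$

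We have $0\le\Phi(p)\le L(p-p^*)^2/2$. The function $\Phi$ is monotone on each side of $p^*$, so projecting onto $\mathcal P_{i+1}\ni p^*$ cannot increase it. Hence

$$\Phi(\hat p_{i+1})\le\Phi(\hat p_i)-\gamma i^{-2}V(\hat p_i)\bar H_i+\tfrac L2\gamma^2i^{-4}\bar H_i^2 .$$

Lemma 3 and the inequality $i^2\le(i-1)^2+2i$ now give

$$\mathbb E[V(\hat p_i)\bar H_i]\le\frac{(i-1)^2\Phi_i-i^2\Phi_{i+1}}{\gamma}+\frac L\gamma\,i\,\mathbb E[\Delta_i^2]+K\gamma .$$

For $\gamma\ge\gamma_0$ the middle term is absorbed in (6), and the first term telescopes. We obtain

$$\mathcal R_n+\frac{n^2}{\gamma}\Phi_{n+1}\le Kn. \tag{7}$$

This proves (3), and with it both regret bounds.

In the setting of Theorem 2 we have $\mathcal R_n\ge0$. There the proof of Proposition 4 takes $V$ to be a positive multiple of $p^*-p$. So (7) gives $\mathbb E[\Delta_{n+1}^2]\le K/n$. For $t\in S_i$ we have $|p_t-\hat p_i|\le\delta_i$ and $t\le i^2$, and the bound on prices follows. □

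### 4.2 Proof of Theorem 3

**The demand functions.** Let $m=\tau+4(1-\tau)\ge1$ and $c=3\tau h/m$. Take

$$\mathcal P=[c+\tfrac12,c+\tfrac32],\qquad\mathcal P^*=[c+\tfrac45,c+\tfrac43],\qquad\mathcal E=[\tfrac12,8].$$

For $\theta\in[0,1]$, let demand be $\lambda_\theta(p)\epsilon$, where

$$\lambda_\theta(p)=e^{-p+v_\theta(p)},\qquad v_\theta(p)=\frac{\theta^2}4\sin\frac{p-c-1}\theta,\qquad v_0=0.$$

Since $|v_\theta'|,|v_\theta''|\le1/4$, we have $\lambda_\theta\lambda_\theta''/\lambda_\theta'^2\le13/9$. By Example 1, Assumptions 1 and 2 hold with common constants.

Let $q_\theta(p)=(p-c)\lambda_\theta(p)$. Then $(\log q_\theta)'=1/(p-c)-1+v_\theta'$, so the maximizer $p_\theta^*$ lies in $\mathcal P^*$, and $p_0^*=c+1$. Moreover,

$$-\tfrac{17}4\le(\log q_\theta)''\le-\tfrac7{36},\qquad(\log q_\theta)'(c+1)=\tfrac\theta4 .$$

Hence $p_\theta^*-p_0^*\ge\theta/17$. By strong concavity of $\log q_\theta$, the losses $L_\theta=\max q_\theta-q_\theta$ satisfy

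$$L_0(p)+L_\theta(p)\ge c_1\theta^2\qquad\text{for all }p\in\mathcal P, \tag{8}$$

where $c_1>0$ does not depend on $\theta$.

**The errors.** Let $\epsilon_t=B_te^{W_t}$ with $|W_t|\le1/2$. The $B_t$ are i.i.d., equal to $1$ with probability $\tau$ and to $4$ otherwise. In every construction below, $B_t$ is independent of $(W_t,p_t,y_t)$.

Use (1) with $s=h$ when $B_t=1$ and $s=-b$ when $B_t=4$. Since $\tau h=(1-\tau)b$,

$$\mathbb E[g(p_t,y_t,\epsilon_t)\mid W_t,p_t,y_t]\le me^{W_t}q_\theta(p_t).$$

Because $e^{W_t}<2<4e^{W_t}$, the constant pair $(p_\theta^*,2\lambda_\theta(p_\theta^*))$ earns exactly $me^{W_t}q_\theta(p_\theta^*)$ in conditional expectation. Thus the firm gains nothing by tracking $W_t$ with its inventory. Averaging over the errors,

$$\mathbb E[R(\pi,T)]\ge\frac1{2T}\sum_{t=1}^T\mathbb E[L_\theta(p_t)]. \tag{9}$$

Any lower bound on this average is attained by some fixed sequence.

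**Part (iii).** For $\theta\in\{0,1\}$, set $W_t=-v_\theta(p_t)$. Then $D_t=B_te^{-p_t}$ under both demand functions, so the prices are the same under both. Since $\pi$ is deterministic, each realization of $(B_t)$ determines a fixed error sequence on which $\pi$ behaves in exactly this way. Adding the two versions of (9) and using (8) proves (iii).

**Parts (i) and (ii).** Let $Z_t$ be i.i.d. with density $f$. Set $W_0=0$ and $W_t=W_{a(t)}+\sigma Z_t$, with the following choices.

- For (i), let $a(t)=0$, $\sigma=1/2$ and $J=T$.
- For (ii), let $t-a(t)$ be the largest power of two dividing $t$. With $\ell=1+\lfloor\log_2T\rfloor$, let $\sigma=1/(2\ell)$ and $J=(M+1)\ell$. Each $W_t$ is a sum of at most $\ell$ increments, so $|W_t|\le1/2$.

We compare the parameters $0$ and $\theta$, where $\theta^2=\sigma/\sqrt J$. Let $X_t=\log(D_t/B_t)+p_t$. Let $\mathbb P_0$ and $\mathbb P_\theta$ be the laws of the record consisting of the policy's random seed, all $B_t$ and all $X_t$. The prices are functions of this record. Under $\mathbb P_\theta$,

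$$X_t=X_{a(t)}+\big[v_\theta(p_t)-v_\theta(p_{a(t)})\big]+\sigma Z_t,$$

with the conventions $X_0=0$ and $v_\theta(p_0)=0$. Under $\mathbb P_0$ the bracket is absent.

The bracket is at most $\theta^2/2$ in absolute value, and it is nonzero at most $J$ times on every path. To see this in case (ii), mark period $1$ and every period in which the price changes. A nonzero bracket requires a marked period in $(a(t),t]$. These intervals have at most $\ell$ different lengths, and those of equal length are disjoint.

We next bound the Hellinger affinity. Since $\int((\sqrt f)')^2=5/2$,

$$\int\sqrt{f(x)f(x-\eta)}\,dx\ge1-\tfrac54\eta^2\qquad\text{for all }\eta.$$

So the two conditional laws of $X_t$ have affinity $1$ when the bracket vanishes, and affinity at least $1-5/(16J)$ otherwise. The normalized geometric means of the two conditional densities define a probability law on records. The affinity of $\mathbb P_0$ and $\mathbb P_\theta$ is the expectation, under this law, of the product of the conditional affinities. It is therefore at least $11/16$.

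By Le Cam's inequality, $\int\min(d\mathbb P_0,d\mathbb P_\theta)\ge\frac12(11/16)^2>\frac15$. By (8) and (9), the two expected regrets sum to at least $c_1\theta^2/10$. Substituting $\theta^2=\sigma/\sqrt J$ proves (i) and (ii).

In case (i) the errors are i.i.d. and $Q_F=m\mathbb E[e^{W_1}]\,q_\theta$. Hence Assumption 2′ holds, and (9) holds with $R_F$ on the left. □

### 4.3 Proof of Theorem 4

We use batching, as in Arora, Dekel and Tewari (2012). Divide the horizon into $J$ complete blocks of length $I=\lceil T/M\rceil$ and a shorter remainder, so that $M/4\le J\le M$. Throughout block $j$, use the $j$th price and target of RCA. Then give RCA the demand from one uniformly chosen period of that block. In the remainder, keep the last price and target.

Conditional on the chosen periods, (3) applies to the subsampled sequence with horizon $J$, for the pair $(p^*,y^*)$ that is best on the full sequence. The decisions in a block are independent of the period chosen in it. So the expected loss of the targets over the complete blocks is at most $KI\sqrt J$.

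The proof of Lemma 2 shows that the targets are reached after a constant number of blocks. Those blocks and the remainder cost at most $KI$. Dividing by $T\ge IJ$ gives regret at most $KJ^{-1/2}$. □

## 5 Conclusion

Pricing and inventory decisions can be coordinated at the rate $T^{-1/2}$ with no stochastic model of the errors and no knowledge of how they enter demand. Stockout indicators do the work of the estimated distribution. In exchange, the firm must randomize its price almost every period, up to logarithmic factors.

Two questions remain open. Assumption 1 prevents the demand curves of different periods from crossing, and we do not know whether Theorem 1 survives without this. There is also a gap of $(\log T)^{3/2}$ between Theorems 3 and 4.

## Appendix

**Proof of Lemma 1.** The lower $\tau$-quantile of $\lambda(p^l,\epsilon)$ under $F$ belongs to the compact set $\lambda(p^l,\mathcal E)$. So there is an $\epsilon^*$ with

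$$F(\epsilon\prec\epsilon^*)\le\tau\le F(\epsilon\preceq\epsilon^*).$$

Define $s^*$ as stated, and give it a constant value on the errors tied with $\epsilon^*$. The value $-b$ makes $\mathbb E_F[s^*]\le0$, and the value $h$ makes $\mathbb E_F[s^*]\ge0$. Some value in between therefore gives mean zero. By (1), $\mathbb E_F[g(p,y,\epsilon)]\le\mathbb E_F[r_{s^*(\epsilon)}(p,\epsilon)]$ for all $y$, with equality at $y=\lambda(p,\epsilon^*)$. □

For $\epsilon\preceq\tilde\epsilon$, let $Q_{\epsilon,\tilde\epsilon}$ denote $Q_F$ for the distribution with mass $\tau$ at $\epsilon$ and mass $1-\tau$ at $\tilde\epsilon$. The same use of (1) gives

$$Q_{\epsilon,\tilde\epsilon}(p)=\tau r_h(p,\epsilon)+(1-\tau)r_{-b}(p,\tilde\epsilon). \tag{10}$$

**Proof of Proposition 1.** Suppose Assumption 2 holds. Then $Q\circ u^{-1}$ is strongly concave. At a stationary price $p$ this gives $Q(q)\le Q(p)-\mu_1(q-p)^2$ for some $\mu_1>0$, so $Q''(p)<0$.

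Conversely, fix $p$. The convex hull of the points $(Q'_{\epsilon,\tilde\epsilon}(p),Q''_{\epsilon,\tilde\epsilon}(p))$ with $\epsilon\preceq\tilde\epsilon$ is compact, and it misses the ray $\{0\}\times[0,\infty)$. By strict separation, some linear form $\alpha x_1+\beta x_2$ with $\beta\ge0$ is negative on the hull. After a small perturbation we may take $\beta>0$. So there is a number $\vartheta$ with

$$Q''_{\epsilon,\tilde\epsilon}-\vartheta\, Q'_{\epsilon,\tilde\epsilon}<0$$

at $p$, for all such pairs. By continuity the same $\vartheta$ works near $p$. A partition of unity yields a continuous function $\vartheta(\cdot)$ that works on all of $\mathcal P$, and compactness makes the inequality uniform.

Define $u$ by $u'(p)=\exp\int_{p^l}^p\vartheta$. The second derivative of $Q_{\epsilon,\tilde\epsilon}\circ u^{-1}$ is $(Q_{\epsilon,\tilde\epsilon}''-\vartheta Q_{\epsilon,\tilde\epsilon}')/u'^2$, which is uniformly negative.

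It remains to note that every $Q_F$ is an average of the functions (10). In Lemma 1, write $s^*=\omega h-(1-\omega)b$, so that $0\le\omega\le1$ and $\mathbb E_F[\omega]=\tau$. Draw $\epsilon$ from $\omega F/\tau$ and $\tilde\epsilon$ from $(1-\omega)F/(1-\tau)$. Then $\epsilon\preceq\epsilon^*\preceq\tilde\epsilon$ and $\mathbb E[Q_{\epsilon,\tilde\epsilon}]=Q_F$. □

**Proof of Lemma 2.** We have $|z_t-\hat y_t|\le\bar k\rho$. So $\hat y_t$ decreases when it exceeds $d^h+\bar k\rho$, and it increases when it is below $-\bar k\rho$. Its steps are at most $\max\{h,b\}$, so $\hat y_t$ and $z_t$ are bounded. Also $z_t\le y_t\le\max\{0,z_1,\dots,z_t\}$.

The overshoot $o_t=y_t-z_t$ satisfies $o_{t+1}=(o_t+z_t-z_{t+1}-D_t)^+$. For $t\in S_i$,

$$z_t-z_{t+1}\le h/i+2\bar k\delta_i,$$

which is at most $d^l/2$ from some fixed stage on. From that stage on, $o_{t+1}\le(o_t-d^l/2)^+$. Hence $o_t$ reaches zero within a bounded number of periods and stays there. □

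**Proof of Lemma 3.** Let $\chi(\xi)=g(\hat p_i+\delta_i\xi,\ \hat y_t+k_t\delta_i\xi,\ \epsilon_t)$. The bracket in the definition of $H_t$ equals $\chi(\xi_t)$. By (1), $\chi$ is the minimum of two continuously differentiable functions. It is therefore Lipschitz, and almost surely

$$\chi'(\xi_t)=\delta_i\big[r'_{s_t}(p_t,\epsilon_t)-s_tk_t\big].$$

We have $-f'(x)/f(x)=4x/(1-x^2)$ and $f(\pm1)=0$. Integration by parts gives

$$\mathbb E_t[H_t]=\delta_i^{-1}\mathbb E_t[\chi'(\xi_t)]+\mathbb E_t[s_tk_t]=\mathbb E_t[r'_{s_t}(p_t,\epsilon_t)].$$

The first claim follows because $r_s'$ is Lipschitz in $p$.

In particular, $|\mathbb E_t[H_t]|\le K$. Since $\chi$ is bounded and $\int f'^2/f=10$, we also have $\mathbb E_t[H_t^2]\le Ki$. The martingale differences $H_t-\mathbb E_t[H_t]$ are orthogonal, so $\mathbb E[\bar H_i^2]\le2(Ki)^2+2i\cdot Ki$. □

**Proof of Proposition 2.** Fix a stage $i$, and let $\kappa_t=\kappa(\hat p_i,\hat y_t)$.

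If $|\hat y_t-\lambda(\hat p_i,\epsilon_t)|>2\bar k\delta_i$, then by (5) $s_t$ does not depend on $\xi_t$, so $\mathbb E_t[s_t\xi_t]=0$. Otherwise, Assumption 1(ii) gives $|\kappa_t-\lambda'(\hat p_i,\epsilon_t)|\le K\delta_i$. In both cases,

$$\mathbb E_t\big[s_t\xi_t(\kappa_t-\lambda'(\hat p_i,\epsilon_t))\big]\le K\delta_i. \tag{11}$$

Since $\kappa_t\in[-\bar k,\bar k]$, Step 2 gives

$$(k_{t+1}-\kappa_t)^2\le(k_t-\kappa_t)^2-2i^{-1/2}s_t\xi_t(k_t-\kappa_t)+K/i .$$

With $\hat p_i$ held fixed, $|\kappa_{t+1}-\kappa_t|\le K/i$. So we may replace $\kappa_t$ by $\kappa_{t+1}$ on the left, at the cost of increasing $K$. Summing over the $i$ periods of the stage yields

$$\sum_{t\in S_i}s_t\xi_t(k_t-\kappa_t)\le K\sqrt i. \tag{12}$$

By (11) and (12), stage $i$ contributes at most $\delta_i(Ki\delta_i+K\sqrt i)$, which is bounded by a constant. □

**Proof of Proposition 3.** Let $\Psi(p,y)=\int_0^y\psi(p,v)\,dv$. On $\mathcal P\times\mathcal Y$ this function is bounded and Lipschitz in $p$. Since $\hat y_{t+1}=\hat y_t-s_t/i$ and $\psi$ is Lipschitz,

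$$s_t\psi(\hat p_i,\hat y_t)\le i\big[\Psi(\hat p_i,\hat y_t)-\Psi(\hat p_i,\hat y_{t+1})\big]+K/i .$$

Let $\Psi_i$ be the value of $\Psi(\hat p_i,\hat y_t)$ in the first period of stage $i$. Summing over the stage gives

$$\sum_{t\in S_i}s_t\psi(\hat p_i,\hat y_t)\le i(\Psi_i-\Psi_{i+1})+Ki\,|\hat p_{i+1}-\hat p_i|+K .$$

Summation by parts bounds $\sum_{i=i_0}^n i(\Psi_i-\Psi_{i+1})$ by $Kn$. Since $\hat p_i\in\mathcal P_{i+1}$, Lemma 3 gives

$$\mathbb E|\hat p_{i+1}-\hat p_i|\le\gamma i^{-2}\,\mathbb E|\bar H_i|\le K\gamma/i .$$

So the remaining terms contribute a constant per stage. □

**Proof of Proposition 4.** For a Lipschitz function $V$ with $V(p^*)=0$, to be chosen below, define

$$A_s(p,\epsilon)=r_s(p^*,\epsilon)-r_s(p,\epsilon)-V(p)r_s'(p,\epsilon)=\int_p^{p^*}r_s'(q,\epsilon)\,dq-V(p)r_s'(p,\epsilon).$$

This is affine in $s$. Denote its slope by $\dot A(p,\epsilon)$.

We have $r_s'=\lambda+(p+s)\kappa(p,\lambda)$ and $|V(p)|\le K|p-p^*|$. Together with (2), this gives a function $C(p)=K|p-p^*|$ such that

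$$|A_h(p,\epsilon)-A_h(p,\tilde\epsilon)|+|\dot A(p,\epsilon)-\dot A(p,\tilde\epsilon)|\le C(p)\,|\lambda(p,\epsilon)-\lambda(p,\tilde\epsilon)|. \tag{13}$$

*Case of Assumption 2.* Take

$$V(p)=\frac{u(p^*)-u(p)}{u'(p)},\qquad\mu_0=\frac\mu2\min_{\mathcal P}u'^2,\qquad\bar A_s=A_s+\mu_0(p-p^*)^2 .$$

This $V$ has the required properties, uniformly in $p^*$. Strong concavity of (10) in the variable $u$ gives

$$b\bar A_h(p,\epsilon)+h\bar A_{-b}(p,\tilde\epsilon)\le0\qquad\text{whenever }\epsilon\preceq\tilde\epsilon .$$

If instead $\epsilon\succ\tilde\epsilon$, apply this inequality to the pair $(\tilde\epsilon,\tilde\epsilon)$ and use (13). For all pairs and all $y$ we then have

$$
\begin{aligned}
b\bar A_h(p,\epsilon)+h\bar A_{-b}(p,\tilde\epsilon)&\le bC(p)\big(\lambda(p,\epsilon)-\lambda(p,\tilde\epsilon)\big)^+\\
&\le bC(p)\big[(\lambda(p,\epsilon)-y)^++(y-\lambda(p,\tilde\epsilon))^+\big].
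\end{aligned}\tag{14}
$$

Define

$$\psi(p,y)=\frac1h\max_{\epsilon\in\mathcal E}\Big\{\bar A_h(p,\epsilon)-C(p)(\lambda(p,\epsilon)-y)^+\Big\}.$$

This is a maximum of uniformly bounded and uniformly Lipschitz functions, so it is bounded and Lipschitz. By definition, $\bar A_h\le h\psi+C(p)w_h$.

In (14), move the term containing $(\lambda(p,\epsilon)-y)^+$ to the left and maximize over $\epsilon$. This gives $\bar A_{-b}\le-b\psi+(b/h)C(p)w_{-b}$. These two inequalities are the claim, with $N=0$.

*Case of Assumption 2′.* Take $V(p)=\nu(p^*-p)$ with $\nu>0$, and take $s^*$ and $\epsilon^*$ from Lemma 1. Since $Q_F'$ is Lipschitz and vanishes at $p^*$,

$$\mathbb E_F[A_{s^*(\epsilon)}(p,\epsilon)]=Q_F(p^*)-Q_F(p)-V(p)Q_F'(p)\le(K-\nu\mu)(p-p^*)^2,$$

where $K$ does not depend on $\nu$. Fix $\nu$ so that $K-\nu\mu\le-1$, and let $\mu_0=1$.

Write $\bar y=\lambda(p,\epsilon^*)$, $\lambda=\lambda(p,\epsilon)$ and $s^*=s^*(\epsilon)$. By the definition of $s^*$, we have $(s-s^*)(\lambda-\bar y)\ge0$ for $s\in\{h,-b\}$. Hence (13) gives

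$$A_s-A_{s^*}=(s-s^*)\dot A(p,\epsilon)\le(s-s^*)\big[\dot A(p,\epsilon^*)+C(p)(\lambda-\bar y)\big].$$

Split $\lambda-\bar y=(y-\bar y)+(\lambda-y)$, and note that $(s-s^*)(\lambda-y)\le(b+h)w_s$. With the Lipschitz function

$$\psi(p,y)=\dot A(p,\epsilon^*)+C(p)\big(y-\lambda(p,\epsilon^*)\big),$$

we obtain $A_s\le A_{s^*}+(s-s^*)\psi+(b+h)C(p)w_s$. This is the claim with

$$N=A_{s^*}-s^*\psi+(p-p^*)^2 .$$

Finally, $\mathbb E_F[N]\le0$ by the choice of $\nu$ and because $\mathbb E_F[s^*]=0$. □
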